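# GENERALLY CONVERGENT TRANSCENDENTAL ITERATIONS WHOSE LIMITS DETERMINE POLYNOMIAL ZEROS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For each degree $d$ we construct an iteration in one complex variable that depends analytically on a monic polynomial $f$ of degree $d$, with no bound on the coefficients. It converges at least quadratically for an open dense set of polynomials and starting points, and one evaluation of a meromorphic function turns the limit into a zero of $f$. The iteration function is meromorphic outside an analytic hypersurface, which meets the plane of each $f$ in a discrete set. By a theorem of Doyle and McMullen, rational functions cannot do this for $d\ge 6$. We also construct a generally convergent family, meromorphic on all of $\mathbb C^2$, with a nonconstant multiplier. Thus McMullen's rigidity theorem does not extend to meromorphic families. Convergence on a set of full measure is not asserted.

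## 1. INTRODUCTION

A quadratically convergent method is fast near a zero, but an attracting cycle may keep it from getting there. Chen [3] studied the iterations $z+M(f(z),f'(z))$ and pointed out that a change of $M$ can destroy such cycles. His function $M$ need not be rational, and it may be singular along the hypersurface $f'=0$. This raises the question whether analytic formulas can achieve a global convergence that rational ones cannot.

Chen's own class is too small for this. On the polynomial $\varepsilon g(z/\varepsilon)$ with $\varepsilon$ small, each of his iterations is conjugate to a small perturbation of Newton's method for $g$, and it inherits any given attracting cycle of that method. We therefore let the formula use all the coefficients of $f$.

For rational formulas the question goes back to Smale [16], and the answer is known. As in [6, 10], an iteration is called *generally convergent* if it converges for an open dense set of pairs (parameter, starting point).

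**Theorem (McMullen [10], Doyle and McMullen [6]).**

(a) *If the attracting cycles in an algebraic family of rational maps of degree at least two have bounded periods, then the maps are all conjugate or are all Lattès maps. In particular, the multipliers are constant.*

(b) *For $d\ge4$, no generally convergent rational iteration has the zeros of the general polynomial of degree $d$ as its limits.*

(c) *For $d\ge6$, no zero of the general polynomial can be computed rationally from the coefficients and the limits of finitely many successive generally convergent rational iterations.*

Shub and Smale [15] escape this theorem by allowing complex conjugation. Crass and Doyle [4] approach the sextic by iterating in two variables. The classical iterations in several variables, those of Weierstrass and of Ehrlich and Aberth, are not generally convergent [14, 8]. For meromorphic maps with finitely many singular values, the local theory of stability is developed in [2].

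The proof of (a) starts from Liouville's theorem: a multiplier that omits a disc is constant. On a bounded set of parameters this says nothing. When the parameter ranges over all of $\mathbb C^d$, however, one might expect the argument to apply to transcendental formulas too. We show that it does not. Both (a) and (c) fail for transcendental iterations defined over the whole parameter space.

The result on (c) has three restrictions. The limit is converted into a zero by one evaluation, as in (c), and is not itself a zero. The iteration function may have isolated essential singularities. Finally, the set of convergence is open and dense, but is not claimed to have full measure. The result on (a) needs no finite essential singularity.

The idea is as follows. Suppose that a rational family has no bifurcations over a bounded set of polynomials. A Tschirnhaus transformation maps part of this set, as a finite branched covering, onto a much larger set. Over the larger set we build one rational map containing a tiny copy of the old map for every sheet of the covering. Each copy runs with a parameter from the old set, so no bifurcation occurs. One sheet is close to the identity, so the new family approximates the old one. In the limit, the fixed points lie on infinitely sheeted hypersurfaces, where Liouville's theorem need not hold.

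Several ingredients have earlier sources. Closed curves in $\mathbb C^2$ with nonconstant bounded holomorphic functions are classical [1]. Perturbing a rational map by a pole of small weight goes back at least to [12]. Inductive approximation in transcendental dynamics is used in [7], and our limit of coordinate changes follows the scheme of [5]. The auxiliary attracting point at each finite stage is suggested by McMullen's braiding theorem [11].

## 2. NOTATIONS AND STATEMENTS OF THE RESULTS

Let $X\cong\mathbb C^d$ be the space of monic polynomials of degree $d$. Let $X_R$ and $U_R$ consist of those whose zeros all satisfy $|z|\le R$ and $|z|<R$, respectively. We write $T_f(w)=T(f,w)$, and a prime denotes differentiation in the second variable.

**Definition.** An *analytic algorithm* is a function $T$ meromorphic on $(\mathbb C^d\times\mathbb C)\setminus\mathcal H$. Here $\mathcal H$ is empty, or is a closed analytic hypersurface meeting each line $\{f\}\times\mathbb C$ in a discrete set. The orbit $w_{n+1}=T_f(w_n)$ is *defined* if $T$ is holomorphic at every $(f,w_n)$.

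**Theorem 1.** *For each $d\ge2$ there are an analytic algorithm $T$, a meromorphic function $\Pi$ on $X\times\mathbb C$, and an open dense set $\mathcal G\subset X\times\mathbb C$ with the following property. For $(f,w_0)\in\mathcal G$ the orbit is defined and converges to a point $w^*$. Both $T$ and $\Pi$ are holomorphic at $(f,w^*)$, and*
$$T_f(w^*)=w^*,\qquad T_f'(w^*)=0,\qquad f(\Pi(f,w^*))=0 .$$

*Remark.* It follows that $|f(\Pi(f,w_n))|\le a^{2^n}$ for large $n$, where $a<1$ depends on $(f,w_0)$. Moreover, no $f$ has an attracting cycle of period greater than one along which $T$ is holomorphic, since such a cycle would attract an open subset of $X\times\mathbb C$.

The algorithm can be put in Chen's form, with more derivatives. Let $j_f(z)=(f(z),\dots,f^{(d-1)}(z))$.

**Corollary 1.** *There are a function $M$, meromorphic outside an analytic hypersurface of $\mathbb C^d$, and a function $M^*$, meromorphic on $\mathbb C^d$, with the following property. For an open dense set of $(f,z_0)\in X\times\mathbb C$, the iteration*
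$$z_{n+1}=z_n+M(j_f(z_n))$$
*converges at least quadratically to a point $z^*$, and $z^*+M^*(j_f(z^*))$ is a zero of $f$.*

**Corollary 2.** *Let $\mu$ be an absolutely continuous probability measure on $X\times\mathbb C$ and let $\varepsilon>0$. In Theorem 1 one can arrange that $\mu(\mathcal G)>1-\varepsilon$.*

The second theorem has $\mathcal H=\emptyset$.

**Theorem 2.** *There is a meromorphic function $T(t,w)$ on $\mathbb C^2$ such that:*

(a) *for an open dense set of $(t,w_0)$, the orbit is defined and converges to an attracting fixed point at which $T$ is holomorphic;*

(b) *on some open set of $t$, one of these fixed points depends holomorphically on $t$ and has a nonconstant multiplier.*

As in the remark above, (a) excludes attracting cycles of period greater than one.

## 3. PROOF OF THEOREM 1

A proper analytic subset of a domain $U\subset\mathbb C^d$ is called *thin*, and *generic* means outside a thin set. A *list* over $U$ assigns finitely many vectors to each generic $f$. These vectors must be locally holomorphic in $f$ and bounded over each compact subset of $U$. By Riemann's extension theorem, symmetric polynomials of a list extend holomorphically to $U$.

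Let $G$ be meromorphic on $U\times\hat{\mathbb C}$, so that $G_f$ is a rational function for generic $f$. Suppose that $G$ comes with a list of pairs $(h,\rho)$, which we regard as closed discs $|w-h|\le|\rho|$. We call $G$ *admissible* if there are a thin set $Z$, a number $\kappa<1/2$ and an integer $m\ge1$ such that the following hold.

* **(A1)** $G$ is holomorphic near $U\times\{\infty\}$. There $G=c_0+c_1/w+\cdots$, and $c_1$ has no zero in $U$.
* **(A2)** For $f\notin Z$ the discs are disjoint and have positive radii, and $|G_f(w)-h|\le\kappa|w-h|$ on each of them.
* **(A3)** One disc, the *outer disc*, is given by holomorphic functions $h_*,\rho_*$ on $U$ with $|c_0-h_*|<|\rho_*|$ everywhere.
* **(A4)** Let $f\notin Z$, and let $c$ be a critical point of $G_f$ that is not a pole. Then $c,G_f(c),\dots,G_f^m(c)$ are finite, and the last of them lies in one of the discs. These points are bounded over each compact subset of $U$.

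The set $Z$ may be enlarged freely. Admissibility is preserved under conjugation by invertible affine maps that depend holomorphically on $f$. An orbit is called *finite* if it does not contain $\infty$.

**Lemma 3.1.** *If $G$ is admissible and $f\notin Z$, then a dense set of points have finite orbits that enter the interior of one of the discs.*

*Proof.* This is clear if $G_f$ has degree one. In general, a pole reaches the outer disc in two steps. Hence every critical orbit converges to one of the centers, which are attracting fixed points. Thus $G_f$ is hyperbolic and the basins of the centers are dense [13, §19]. Only countably many orbits contain $\infty$. □

If $\Phi(g,\zeta)=(\Theta(g),L_g(\zeta))$ with $L_g$ invertible and affine, we write
$$(\Phi^*T)_g=L_g^{-1}\circ T_{\Theta(g)}\circ L_g .$$

The next two lemmas give the operations used in the construction. The first combines the maps on all sheets of a covering into one map. The second inserts poles near the centers of chosen discs. Their proofs consist of estimates and are given in the appendix.

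**Lemma 3.2.** *Let $G$ be admissible over $U$. Let $\Theta:\mathbb C^d\to\mathbb C^d$ be a proper polynomial map, and let $V$ be a bounded domain with $\Theta^{-1}(\overline V)\subset U$. Let $b$ be a polynomial that is injective on the generic fiber of $\Theta$ and satisfies $|b-3|<1/2$ on $\Theta^{-1}(\overline V)$. Let $\omega$ be the polynomial given at generic $g$ by*
$$\omega(g)=\prod_{\Theta(\tilde g)=\Theta(g),\ \tilde g\ne g}\bigl(b(g)-b(\tilde g)\bigr)^2 .$$
*Put $L_g(\zeta)=b(g)+\varepsilon\omega(g)\zeta$ and $\Phi=(\Theta,L)$, and fix $r>0$. For all small $\varepsilon>0$ there is an admissible $T$ over $V$ with these properties.*

(i) *For generic $f$, the discs of $T_f$ are a new outer disc and the images under $L_g$ of the discs of $G_g$, where $\Theta(g)=f$. Corresponding centers have equal multipliers.*

(ii) *$\Phi^*T-G$ is holomorphic and uniformly $O(\varepsilon)$ on the set where $\Theta(g)\in V$, $\omega(g)\ne0$ and $|\zeta|<r$.*

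(iii) *For generic $g$, the discs of $T_{\Theta(g)}$ that do not come from $G_g$ miss $L_g(\{|\zeta|\le r\})$.*

**Lemma 3.3.** *Let $G$ be admissible over $U$, and let $V\Subset U$ be a domain. Choose a nonempty sublist of the discs that omits the outer disc. For every $\theta$ with $0<|\theta|<1$, apart from countably many, there is a meromorphic function $E$ on $U\times\hat{\mathbb C}$ with these properties.*

(i) *$E$ is holomorphic off the zero set of $B=\prod(w-h-\theta\rho)$, the product being over the chosen discs. For generic $f$, every zero of $B_f$ is a pole of $E_f$.*

(ii) *For all small $\vareps>0$, the function $G+\varepsilon E$ is admissible over $V$. Its discs are those of $G$, with $\rho$ replaced by $\theta\rho/2$ in the chosen ones. The multipliers at all centers are unchanged.*

For a polynomial $\vartheta$ in one variable, the *induced map* $\Theta:X\to X$ sends $\prod(z-s_i)$ to $\prod(z-\vartheta(s_i))$. It is a proper polynomial map when $\vartheta$ is nonconstant.

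**Lemma 3.4.** *Let $G$ be admissible over a domain containing $X_{6R}$. Let $R'\ge2R$ and $r,\varepsilon>0$. Then there are a polynomial $\vartheta$, entire functions $\alpha,\beta$ on $X$, and an admissible $T$ over $U_{R'}$ with the following properties. Here $\Theta$ is induced by $\vartheta$, $L_g(\zeta)=\alpha(g)\zeta+\beta(g)$, and $\Phi=(\Theta,L)$.*

(i) *$|\vartheta(s)-s|<\varepsilon$ for $|s|\le R$, and $|\alpha-1|,|\beta|<\varepsilon$ on $X_R$.*

(ii) *$\Phi^*T-G$ is holomorphic and of modulus less than $\varepsilon$ near $X_R\times\{|\zeta|\le r\}$.*

(iii) *Statements (i) and (iii) of Lemma 3.2 hold.*

*Proof.* Take
$$\vartheta(s)=s\bigl(1+(s/5R)^\nu\bigr)$$
with $\nu$ large. Then $\vartheta$ is as close to the identity as we wish on $|s|\le4R$, and $|\vartheta|>R'$ on $|s|\ge6R$. So $\Theta^{-1}(X_{R'})\subset X_{6R}$.

If $f$ has zeros $z_1,\dots,z_d$, its fiber, counted with multiplicity, is obtained by choosing a solution $s_i$ of $\vartheta(s_i)=z_i$ for each $i$. For $|z|\le2R$, Rouché's theorem shows that $\vartheta(s)=z$ has exactly one solution with $|s|\le4R$. Choosing this solution for every $i$ defines a holomorphic branch $\pi$ of $\Theta^{-1}$ on $U_{2R}$. Every other solution satisfies $|1+(s/5R)^\nu|=|z/s|\le1/2$.

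Consider the polynomial function
$$\lambda\Bigl(\prod(z-s_i)\Bigr)=\prod_i\bigl(1+(s_i/5R)^\nu\bigr).$$
For $f\in U_{2R}$ we have $|\lambda-1|<1/4$ at $\pi(f)$, while $|\lambda|<3/4$ for every other choice of the $s_i$. The unbranched part of the covering $\Theta$ is connected. If $\lambda$ agreed identically on two sheets, we could continue them until one became $\pi$, which is a contradiction. Hence $\lambda$ is injective on the generic fiber.

Apply Lemma 3.2 with $V=U_{R'}$, with $b=3+c\lambda$ for a small $c>0$, with radius $r+1$, and with a small parameter $\varepsilon'$. The inequalities for $\lambda$ show that $\omega\circ\pi$ has no zero in $U_{2R}$. For $g\in X_R$ we have $\Theta(g)\in X_{3R/2}$ and $\pi(\Theta(g))=g$. This gives (ii) and (iii) for the affine maps of Lemma 3.2.

It remains to normalize these maps. The functions $b\circ\pi$ and $\log(\varepsilon'\omega\circ\pi)$ are symmetric holomorphic functions on the polydisc of ordered zeros. Truncating their Taylor series gives polynomials $\tilde b,\tilde a$ on $X$ that approximate them arbitrarily well on $X_{3R/2}$. Conjugate $T$ by $w\mapsto\tilde b(f)+e^{\tilde a(f)}w$. This leaves $\Phi^*T$ unchanged if we replace $L_g(\zeta)$ by $\alpha(g)\zeta+\beta(g)$, where
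$$\alpha=\varepsilon'\omega\,e^{-\tilde a\circ\Theta},\qquad \beta=(b-\tilde b\circ\Theta)\,e^{-\tilde a\circ\Theta}.$$
Sufficiently good approximations give (i). □

We now bring in the zeros of $f$. An admissible $G$ is called *labeled* if its discs are divided into two nonempty lists, the *sinks* and the *traps*, so that:

* the outer disc is a trap;
* $G_f'$ vanishes at the center of each sink;
* the entry for each sink includes a *label* $\xi$ with $f(\xi)=0$.

Let $\mathcal H(G)$ be the zero set of $\prod(w-h)$, the product being over the traps.

If $G$ is labeled in Lemma 3.4, then so is $T$. A copy of a sink with label $\xi$ is declared a sink with label $\vartheta(\xi)$, which is a zero of $\Theta(g)$. All other discs are traps.

**Lemma 3.5.** *Over every bounded domain in $X$ there is a labeled admissible function.*

*Proof.* The constant family $G(\zeta)=\zeta^2/(4(\zeta-2)^2)$ is admissible with the single disc $|\zeta|\le1$. Indeed, $\kappa=c_0=1/4$ and $c_1=1$, and the critical points are $0$ and the pole $2$. Apply Lemma 3.2 to $\Theta(\xi,q)=(z-\xi)q(z)$, where $q$ is monic of degree $d-1$, with $b=3+c\xi$ and $c>0$ small. Declare the copy of the disc on the sheet $(\xi,q)$ to be a sink with label $\xi$. □

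**Lemma 3.6.** *Let $G$ be labeled over $U$ and let $V\Subset U$ be a domain. Let $W\subset V\times\mathbb C$ be a compact set that misses $\mathcal H(G)$. Let $O\subset V\times\mathbb C$ be an open set containing a point $(f,w)$, $f\notin Z$, whose orbit is finite and enters the interior of a disc other than the outer one.*

*Then there is a labeled $G^+$ over $V$, with the same centers and labels, such that $G^+-G$ is holomorphic and as small as we wish near $W$. Moreover, $O$ contains a point, lying over the complement of the thin set of $G^+$, whose $G^+$-orbit is finite and enters the interior of a sink.*

*Proof.* If the disc is a sink, take $G^+=G$. Otherwise let it be the trap $(h,\rho)$. Choose a small open disc $O'$ about $w$, with $\{f\}\times\overline{O'}\subset O$, whose closure follows the orbit of $w$ into the trap. The sets $G_f^j(O')$ are open and shrink to $h$. So we can find $j$ and an arbitrarily small $\theta$, allowed in Lemma 3.3, such that
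$$b:=h+\theta\rho\in G_f^j(O').$$

Apply Lemma 3.3 to all traps except the outer one, and let $G^+=G+\varepsilon E$. For small $\theta$ the zero set of $B$ misses $W$, which gives the assertion on $W$. The displayed relation persists for nearby $f$, so we may take $f$ generic.

Write $b=G_f^j(w')$ with $w'\in O'$. No earlier point of the orbit of $w'$ is a zero of $B_f$, because the traps are invariant and $b$ is not periodic. Let $D$ be a sufficiently small disc about $b$. By Rouché's theorem, $(G_f^+)^j(O')\supset D$ for small $\varepsilon$, through finite intermediate points.

Let $s$ be the center of a sink. The function $G_f-s$ has neither zeros nor poles in $\overline D$. So for small $\varepsilon$, the function $G_f^+-s$ has equally many zeros and poles in $D$. It has a pole at $b$, and hence a zero. Thus $(G_f^+)^{j+1}$ sends some point of $O'$ to $s$. □

*Proof of Theorem 1.*

**The induction.** Fix points $y_n\in U_n\times\mathbb C$, $n\ge1$, that accumulate at every point of $X\times\mathbb C$. We construct labeled functions $G_n$ over domains containing $X_{6(n+2)}$, starting with Lemma 3.5. We also choose numbers $r_n\to\infty$ and $\varepsilon_n$, with $r_1=1$, $\varepsilon_1\le1/8$ and $\varepsilon_{n+1}\le\varepsilon_n/2$. Let $Z_n$ be the thin set of $G_n$, let $\mathcal H_n=\mathcal H(G_n)$, and put
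$$W_n=\{(g,\zeta):\ g\in X_{n+2},\ |\zeta|\le r_n,\ |\zeta-h|\ge1/r_n\text{ whenever }(g,h)\in\mathcal H_n\}.$$

Suppose that $G_n,r_n,\varepsilon_n$ are given. By Lemma 3.1, a point very near $y_n$ has a finite orbit that enters the interior of a disc of $G_n$. Apply Lemma 3.4 with $R=n+2$, with $R'=6(n+3)+1$, with a small error, and with $r\ge r_n+1$ large enough to include that orbit. Denote the resulting maps by $\vartheta_n,\alpha_n,\beta_n,\Phi_n$.

For the new function, a point near $y_n$ over a generic parameter enters the interior of a copied disc, which is not the outer disc. The compact set $\Phi_n(W_n)$ misses the trap centers by Lemma 3.4(iii). Apply Lemma 3.6 with $W=\Phi_n(W_n)$ to obtain $G_{n+1}$. We can arrange the following.

1. $|\vartheta_n(s)-s|<\varepsilon_n$ for $|s|\le n+2$, and $|\alpha_n-1|,|\beta_n|<\varepsilon_n$ on $X_{n+2}$.
2. $\Phi_n^*G_{n+1}-G_n$ is holomorphic and of modulus less than $\varepsilon_n$ near $W_n$.
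3. Over $X_{n+2}$, the map $\Phi_n$ sends centers to centers of the same kind and the same multiplier, and it changes labels by $\vartheta_n$. All other centers of $G_{n+1}$ lie outside the image of $\{|\zeta|<r_n+1\}$.
4. Some $y_n'\in(U_{n+1}\setminus Z_{n+1})\times\mathbb C$ within $1/n$ of $y_n$ has a finite $G_{n+1}$-orbit that enters the interior of a sink $(h,\rho)$.

Choose $r_{n+1}\ge2r_n+2$ so large that the interior of $W_{n+1}$ contains $\Phi_n(W_n)$ together with the orbit and the sink in (4). Then choose $\varepsilon_{n+1}<|\rho|/16$ so small that a change of $G_{n+1}$ by at most $4\varepsilon_{n+1}$ on $W_{n+1}$ still leads $y_n'$ into that sink, through interior points of $W_{n+1}$. This completes the induction.

**The limit coordinates.** Let $\Phi_{k,n}=\Phi_{n-1}\circ\cdots\circ\Phi_k$. By (1), the maps $\vartheta_{n-1}\circ\cdots\circ\vartheta_k$ converge uniformly on $|s|\le k+1$ to a function $\vartheta_{k,\infty}$, and they stay within $1/4$ of the identity. By Cauchy's estimate, they and their limit are injective on $|s|<k$. By Rouché's theorem, the image contains $|s|<k-1/2$.

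It follows that $\Phi_{k,n}$ converges on $U_k\times\mathbb C$ to a map $\Psi_k$ that is biholomorphic onto its image. On each fiber, $\Phi_{k,n}$ and $\Psi_k$ have the form $\zeta\mapsto\alpha\zeta+\beta$ with $1/2\le|\alpha|\le2$ and $|\beta|\le1$. We have $\Psi_{k+1}\circ\Phi_k=\Psi_k$. The images of the $\Psi_k$ increase to $X\times\mathbb C$, and $\Psi_k$ tends locally uniformly to the identity.

**The function $T$.** Fix $k$. By (3), the hypersurfaces $\Phi_{k,n}^{-1}(\mathcal H_n)$ in $U_k\times\mathbb C$ increase with $n$. After step $n$ they no longer change in $|\zeta|\le(r_n-1)/2$. Their union is therefore a closed hypersurface with discrete fibers. The images of these unions under the $\Psi_k$ fit together into a hypersurface $\mathcal H\subset X\times\mathbb C$. In the same way, the sink centers give a hypersurface $\mathcal S$.

Let $K\subset U_k\times\mathbb C$ be compact and disjoint from $\Psi_k^{-1}(\mathcal H)$. The sets $\Phi_{k,n}(K)$ are uniformly bounded, and their distance from $\mathcal H_n$ along the fibers is bounded below. Hence they lie in $W_n$ for large $n$. By (2), the difference
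$$\Phi_{k,n+1}^*G_{n+1}-\Phi_{k,n}^*G_n$$
is then holomorphic near $K$ and at most $2\varepsilon_n$ on $K$. So the equations
$$\Psi_k^*T=\lim_{n\to\infty}\Phi_{k,n}^*G_n$$
consistently define a meromorphic function $T$ off $\mathcal H$. Since $\Phi_n(W_n)\subset W_{n+1}$, we also have
$$|\Psi_k^*T-G_k|\le4\varepsilon_k\quad\text{on }W_k\cap(U_k\times\mathbb C),\tag{3.1}$$
and this difference is holomorphic in the interior of that set.

Call a point of $\mathcal S$ *regular* if $T$ is holomorphic there and the nearby sink centers form a single holomorphic graph over $X$. By (3), regular points are fixed points of $T$ with multiplier zero. Let $\mathcal G$ be the set of pairs whose orbits are defined and converge to a regular point. This set is open.

**Density.** Let $(h,\rho)$ be the sink in (4). Its center gives a regular point, because it lies in the interior of $W_{n+1}$, over the complement of $Z_{n+1}$. By (3.1), the orbit of $y_n'$ under $\Psi_{n+1}^*T$ is defined and enters this sink.

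On the sink, $\Psi_{n+1}^*T-G_{n+1}$ vanishes at $h$ and is bounded by $|\rho|/4$. By the Schwarz lemma and (A2), the distance to $h$ is multiplied by at most $3/4$ at each step. Thus $\Psi_{n+1}(y_n')\in\mathcal G$. These points accumulate everywhere, so $\mathcal G$ is dense.

**The function $\Pi$.** Suppose that $\Psi_n$ sends a sink center of $G_n$ with label $\xi$ to $(f,s)$. Give $(f,s)$ the label $\hat\xi=\vartheta_{n,\infty}(\xi)$. This is a zero of $f$, and by (3) it is the same at all later stages. On $\Omega_n=\Psi_n(U_n\times\{|\zeta|<r_n\})$ consider the meromorphic functions
$$\Lambda_n^0=\sum\frac1{w-s},\qquad \Lambda_n^1=\sum\frac{\hat\xi}{w-s},$$
summed over the sinks of $G_n$.

The sets $\Omega_n$ increase to $X\times\mathbb C$, and $\Lambda_{n+1}^i-\Lambda_n^i$ is holomorphic on $\Omega_n$ by (3). The additive Cousin problem is solvable on $\mathbb C^{d+1}$ [9, §5.5]. Hence there are meromorphic functions $\Lambda^0,\Lambda^1$ on $X\times\mathbb C$ such that $\Lambda^i-\Lambda_n^i$ is holomorphic on each $\Omega_n$. Put $\Pi=\Lambda^1/\Lambda^0$. At a regular point, $\Pi$ is holomorphic and equals the label $\hat\xi$. □

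*Proof of Corollary 1.* By Baire's theorem there is a number $c$ such that $\mathcal G$ is dense in $Y\times\mathbb C$, where $Y\subset X$ consists of the polynomials whose coefficient of $z^{d-1}$ is $c$. The functions $T$ and $\Pi$ restrict to this slice, since both are holomorphic at some of its points.

Given $f$, choose $a$ so that $g(x)=f(x+a)$ lies in $Y$, and put $w=z-a$. Then $g(w+x)=f(z+x)$. So $(g,w)$ depends only on $j_f(z)$, and the dependence is a polynomial isomorphism of $\mathbb C^d$ onto $Y\times\mathbb C$. Set $M=T(g,w)-w$ and $M^*=\Pi(g,w)-w$. The resulting iteration is conjugate to $T_g$ by the translation. Finally, $(f,z)\mapsto(g,w)$ is an open map, so the preimage of $\mathcal G$ is open and dense. □

*Proof of Corollary 2.* Outside the countably many null sets that come from the $Z_n$, every $f$ has a regular point in its fiber. So the projection of $\mathcal G$ to $X$ has full measure. Choose $r$ with $\mu\{|w|>r\}<\varepsilon/2$.

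Take finitely many slightly shrunken closed cubes $K$ of a fine grid in $X$. Choose them so that they carry $\mu$-mass greater than $1-\varepsilon/2$, and so that $K\times\{|w-w_K|\le2\delta\}\subset\mathcal G$ for suitable points $w_K$ and some $\delta>0$. Their union is polynomially convex, being a union of components of a product of polynomially convex plane sets. By the Oka–Weil theorem [9, §2.7], there is a polynomial $\beta$ with $|\beta-w_K|<\delta$ on each $K$. Rewrite $T$ and $\Pi$ in the coordinate $\tilde w$ defined by $w=\beta(f)+\delta\tilde w/r$. The new set $\mathcal G$ contains each $K\times\{|\tilde w|\le r\}$. □

## 4. PROOF OF THEOREM 2

Take $d=1$ and identify $z-t$ with $t$. For $|t|<20$ let
$$G_1(t,\zeta)=\frac{\lambda(t)\,\zeta}{1+\zeta},\qquad\lambda(t)=\frac1{10}+\frac t{1000}.$$
This family has no critical points, and $c_0=-c_1=\lambda(t)$. It is admissible with the single disc $|\zeta|\le1/2$.

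Repeat the induction of §3 using only Lemma 3.4. There are now no labels and no traps, and every disc plays the part of a sink, whatever its multiplier. Thus $\mathcal H_n=\emptyset$, and (4) follows from Lemma 3.1 without Lemma 3.6. The limit $T$ is meromorphic on $\mathbb C^2$.

The density argument used only (A2), (3.1) and the fact that centers remain fixed points, so it proves (a). By (3), for $|t|<1$ the point $\Psi_1(t,0)$ is a fixed point of $T$ with multiplier $\lambda(t)$. Since $\Psi_1$ is biholomorphic onto its image, this proves (b). □

## 5. DISCUSSION

These are existence theorems. The degrees of the $G_n$ grow very quickly, and no practical algorithm is proposed. What they show is that complex analyticity and the topology of the space of polynomials do not by themselves force the rigidity found in [6, 10].

Each restriction in Theorem 1 leaves a question that is not settled here. Can $\mathcal G$ have full measure? Can $\mathcal H$ be empty, as it is in Theorem 2? And for $d\ge4$, with no bound on the coefficients, can $\Pi(f,w)$ be $w$ itself?

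## APPENDIX

**The marking polynomial.** Let $G$ be admissible. By (A1), its polar divisor is proper over $U$. So $G=P/Q$, where $P$ and $Q$ are polynomials in $w$ with coefficients holomorphic on $U$, $Q$ is monic, and $P_f,Q_f$ are coprime for generic $f$. Then $G'=N/Q^2$, where $N$ has leading coefficient $-c_1$.

After enlarging $Z$, the critical points $c$ that are not poles form a list. For $m'\ge m$ put
$$\Gamma=\prod_{\text{discs}}(w-h)\ \prod_c\prod_{i=1}^{m'}\bigl(w-G^i(c)\bigr),\qquad A=(NQ\Gamma/c_1)^2 .$$
By (A2) and (A4), $A$ has coefficients holomorphic on $U$. It is monic, of degree $k\ge4$. Both perturbations below contain the factor $A$, and so they leave the first $m'$ steps of these critical orbits unchanged.

In both proofs, $f$ is a generic point of $V$. All estimates are uniform in $f$, the letter $C$ denotes positive constants independent of $f$ and $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$.

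*Proof of Lemma 3.2.* Take $m'=m$. By (A1) and (A3) we may fix $\eta>0$ and increase $r$ so that the following holds over $\Theta^{-1}(\overline V)$. All discs and all zeros of $A$ lie in $|\zeta|<r/2$, and for $|\zeta|\ge r$,
$$\tfrac12\le|A/\zeta^k|\le2,\qquad|G-h_*|\le|\rho_*|-2\eta .$$

Let $g_1,g_2,\dots$ be the fiber over $f$. Write $b_j=b(g_j)$, $\sigma_j=\varepsilon\omega(g_j)$ and $\zeta_j=(w-b_j)/\sigma_j$. Let $\delta_j$ be the minimum of $1$ and the distances from $b_j$ to the other $b_i$. Since all $|b_i-b_j|<1$, we have $|\sigma_j|\le\varepsilon\delta_j^2$. The discs $D_j=\{|w-b_j|<\delta_j/2\}$ are disjoint and lie in $|w-3|<1$. Define
$$T_0=\frac1{100(w-10)},\qquad u_j=\frac1{\sigma_j^2A(g_j,\zeta_j)},\qquad v_j=b_j+\sigma_jG(g_j,\zeta_j),$$
$$T=\frac{T_0+\sum u_jv_j}{1+\sum u_j}.$$
After denominators are cleared, only symmetric polynomials in the data of the sheets occur. So $T$ is meromorphic on $V\times\hat{\mathbb C}$. Outside $D_j$ we have $|\zeta_j|\ge1/(2\varepsilon)\ge r$. There $u_j$ and $v_j$ are holomorphic, and
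$$|v_j|\le4,\qquad|u_j|\le2|\sigma_j|^{k-2}(2/\delta_j)^k=O(\varepsilon).\tag{A.1}$$

*Outside all the $D_j$.* By (A.1), $|T|\le1/50$ wherever $|w-10|\ge1$. On $|w-10|\le3$, the function $(w-10)T$ is holomorphic and equals $1/100+O(\varepsilon)$. Hence $T$ has no critical point in $|w-10|\le1$. At infinity $T=T_0+O(w^{-4})$, which gives (A1) with $c_0=0$.

The map $T$ sends the unit disc into $|w|\le1/50$. It therefore has a unique fixed point there, and this point is holomorphic on $V$. Take the disc of radius $1/2$ about it as the new outer disc. This disc contains $|w|\le1/4$, and $|T'|<1/20$ on it. So (A3) holds, and every critical point outside the $D_j$ is mapped into the outer disc.

*Inside $D_j$.* We drop the index $j$, and primes now mean $d/d\zeta$. Put
$$Y=1+\sum_{i\ne j}u_i,\qquad T_1=\frac{T_0+\sum_{i\ne j}u_iv_i}{Y},\qquad x=\sigma^2AY,\qquad\gamma=\frac{T_1-b}{\sigma}.$$
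By (A.1), $Y$ and $T_1$ are holomorphic on $D_j$, with $Y=1+O(\varepsilon)$, $|T_1|\le1/50$ and $2\le|\sigma\gamma|\le4$. We have
$$T=\frac{v+xT_1}{1+x},\qquad\tau:=\frac{T-b}{\sigma}=\frac{G+x\gamma}{1+x},$$
and $\tau$ is $\Phi^*T$ on this sheet.

For $|\zeta|\le2r$ we have $x=O(\sigma^2)$, and
$$\tau-G=\sigma N^2Q\,\Gamma^2H,\qquad H=\frac{Y(\sigma\gamma Q-\sigma P)}{c_1^2(1+x)},\tag{A.2}$$
where $H$ is holomorphic and bounded. This proves (ii) for generic $g$, and Riemann's extension theorem gives the rest of (ii).

Differentiating (A.2) gives $\tau'=(N/Q^2)(1+O(\varepsilon))$ on $|\zeta|\le r$. So $\tau$ and $G$ have the same poles and the same critical points there. By (A.2), the orbits in (A4) are the same for $\tau$ and $G$. On a disc with center $h$ we have $|\tau-G|\le C\varepsilon|\zeta-h|^2$. Thus (A2) holds on the copied discs, with a slightly larger $\kappa<1/2$, and the multipliers are preserved.

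The rest of $D_j$, where $|\zeta|\ge r$, splits into three cases.

*Case 1: $|x\gamma|\le\eta$.* Then $x=O(\varepsilon)$ and $|\tau-G|\le2\eta$. So the value of $T$ lies in the copy of the old outer disc.

*Case 2: $|x|\ge100$.* Then $|T|\le(4+|x|/50)/(|x|-1)<1/10$. So the value of $T$ lies in the new outer disc.

*Case 3: $|x\gamma|>\eta$ and $|x|<100$.* The first inequality gives $|\zeta|^k\ge1/(C\varepsilon)$. The second gives
$$|w-b|\le C|\sigma|^{1-2/k}\le C\varepsilon^{1/2}\delta .$$
By Cauchy's estimate on $D_j$, both $\zeta Y'/Y$ and $\zeta\gamma'/\gamma$ are $o(1)$. Since $|\zeta|$ is large, $\zeta G'=o(1)$ and $\zeta x'/x=k+o(1)$. Also $G/\gamma=O(\varepsilon)$. Therefore, away from the poles,
$$\frac{\zeta(1+x)^2}{x\gamma}\,\tau'=\frac{(1+x)\zeta G'}{x\gamma}+\frac{\zeta x'}{x}\Bigl(1-\frac G\gamma\Bigr)+(1+x)\frac{\zeta\gamma'}{\gamma}=k+o(1)\ne0 .$$
So in this case there is no critical point that is not a pole.

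Every critical point of $T$ that is not a pole thus enters a disc within $m$ steps, through bounded points. The critical points themselves are locally bounded by (A1). This proves (A4). Finally, the discs copied from $g_j$ lie in $L_{g_j}(\{|\zeta|\le r\})\subset D_j$. This gives their disjointness, and also (iii). □

*Proof of Lemma 3.3.* Choose $m'$ with $\kappa^{m'-m}\le|\theta|/2$, and form $A$. Write $b=h+\theta\rho$ for each chosen disc, and put
$$\Delta=\prod\rho\,A(b)\,B'(b),$$
the product being over the chosen discs. This function is holomorphic on $U$. For $f\notin Z$ the points $b$ are distinct, so $B'(b)\ne0$. For a fixed such $f$ and a fixed $m'$, only finitely many $\theta$ make some $A(b)$ vanish. Excluding countably many $\theta$, we therefore have $\Delta\not\equiv0$. Add the zeros of $\Delta$ to $Z$. Over $\overline V$ all the factors of $\Delta$ are bounded, so
$$|\rho|,\ |A(b)|,\ |B'(b)|\ \ge\ |\Delta|/C.\tag{A.3}$$

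Let $\ell=\deg B$, choose $p$ with $\ell p\ge k+2$, and set
$$q=2\ell(p+1),\qquad E=\Delta^qA/B^p,\qquad T=G+\varepsilon E .$$
Statement (i) is clear. Since $E=O(w^{-2})$ at infinity, (A1) and (A3) persist.

Each new disc is at distance at least $\min(|\theta|/2,\,1-|\theta|)\,|\rho|$ from each point $b=h+\theta\rho$. Hence $|B|\ge|\Delta|^\ell/C$ on it, by (A.3). If $h$ is its center, then $|T-G|\le C\varepsilon|w-h|^2$ on it. This gives (A2) and the assertion on multipliers.

For (A4), note that $N^2$ divides $A$. So $A'B-pAB'=NF$ for a polynomial $F$ with holomorphic coefficients, and
$$T'=\frac{N}{Q^2B^{p+1}}\bigl(B^{p+1}+\varepsilon\Delta^qQ^2F\bigr).$$
The poles of $T_f$ are the zeros of $QB$. Any other critical point is an old one or a zero of the last factor. The old ones follow their $G$-orbits for $m'$ steps, because $A=0$ and $B\ne0$ along these orbits. They then lie in the new discs.

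Let $c$ be a zero of the last factor that is not a pole. That factor is monic with bounded coefficients, since $\deg(Q^2F)\le k+\ell+1<\ell(p+1)$. So $c$ is bounded, and $|B(c)|^{p+1}\le C\varepsilon|\Delta|^q$. Hence
$$|c-b|=o(1)\,|\Delta|^2$$
for one of the points $b=h+\theta\rho$.

By (A.3), $|A(c)|$ and $|B'(c)|$ are at least $|\Delta|/C$, while $|B(c)|=o(1)|\Delta|^2$. So at $c$ the term $pB'/B$ dominates $A'/A$, and its reciprocal is $o(1)|\Delta|$. Cauchy's estimate on the old disc bounds $G'(c)$. The equation $T'(c)=0$ now gives
$$|T(c)-G(c)|=\left|\frac{G'}{pB'/B-A'/A}\right|(c)=o(1)|\Delta|=o(1)|\rho| .$$
Consequently
$$|T(c)-h|\le(\kappa|\theta|+o(1))|\rho|<|\theta\rho|/2,$$
and $T(c)$ lies in a new disc. This proves (A4). □

## BIBLIOGRAPHY

1. H. Alexander, *Explicit imbedding of the (punctured) disc into $\mathbb C^2$*, Comment. Math. Helv. **52** (1977), 539–544.
2. M. Astorg, A. M. Benini, and N. Fagella, *Bifurcation loci of families of finite type meromorphic maps*, arXiv:2107.02663.
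3. P. Chen, *Approximate zeros of quadratically convergent algorithms*, Math. Comp. **63** (1994), 247–270.
4. S. Crass and P. Doyle, *Solving the sextic by iteration: a complex dynamical approach*, arXiv:math/9903106.
5. P. G. Dixon and J. Esterle, *Michael's problem and the Poincaré–Fatou–Bieberbach phenomenon*, Bull. Amer. Math. Soc. (N.S.) **15** (1986), 127–187.
6. P. Doyle and C. McMullen, *Solving the quintic by iteration*, Acta Math. **163** (1989), 151–180.
7. A. Eremenko and M. Lyubich, *Examples of entire functions with pathological dynamics*, J. London Math. Soc. (2) **36** (1987), 458–468.
8. T. Grabbel, N. Srkalovic, and D. Schleicher, *The Ehrlich–Aberth root finder is not generally convergent*, arXiv:2611.02143.
9. L. Hörmander, *An introduction to complex analysis in several variables*, 3rd ed., North-Holland, 1990.
10. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. (2) **125** (1987), 467–493.
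11. ———, *Braiding of the attractor and the failure of iterative algorithms*, Invent. Math. **91** (1988), 259–272.
12. ———, *Automorphisms of rational maps*, Holomorphic Functions and Moduli I, Springer-Verlag, 1988, pp. 31–60.
13. J. Milnor, *Dynamics in one complex variable*, 3rd ed., Princeton Univ. Press, 2006.
14. B. Reinke, D. Schleicher, and M. Stoll, *The Weierstrass–Durand–Kerner root finder is not generally convergent*, Math. Comp. **92** (2023), 839–866.
15. M. Shub and S. Smale, *On the existence of generally convergent algorithms*, J. Complexity **2** (1986), 2–11.
16. S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc. (N.S.) **13** (1985), 87–121.
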